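# The Exponential Price of Polynomial Time in Minimax Rank-1 Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately an entry of a positive rank-one matrix can be recovered in polynomial time from an arbitrary connected set of arbitrarily perturbed entries. Error is measured on the logarithm of the entry. The benchmark is the local minimax error $r$ of the instance, which an exhaustive least-squares search achieves. We show that a parameter-free matrix scaling algorithm has error at most $r$ when $r<3$, and at most $e^{12r}$ in general. We then show that the exponential is necessary: for an absolute constant $c>0$ and every large $r$, no polynomial-time algorithm guarantees error $e^{cr}$ unless P = NP. The lower bound is a reduction from Unique Games. It applies to estimates of any form, even when the perturbation size and the range of the entries are known. Rank-one completion therefore has an exponential statistical–computational gap, which we determine up to the constant in the exponent.

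## 1 Introduction

We study the recovery of a positive rank-one matrix $A^0=xy^T$ from perturbed values of the entries in a set $\Omega$, when both the set and the perturbation are arbitrary. For this model, Hendrickx, Olshevsky and Saligrama [1] showed that a weighted least-squares fit of the logarithms is minimax optimal as the perturbation tends to zero. Their guarantee deteriorates for larger perturbations, and they ask for an efficient method that avoids this loss.

Behind their request is a basic question: can an efficient algorithm extract everything that the data say about a rank-one matrix? It is natural to expect so, since the model becomes linear after taking logarithms.

We answer this question for relative error. Suppose that the data determine a given entry to within a factor $\kappa$.

- If $\kappa<e^3$, one matrix scaling computation recovers the entry to within the same factor $\kappa$.
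- For every $\kappa$, that computation recovers the entry to within a factor $\exp(\kappa^{12})$. This holds whatever the size of the matrix, the mask, or the range of the entries.
- For large $\kappa$, it is NP-hard to recover the entry to within a factor $\exp(\kappa^{c})$, where $c>0$ is an absolute constant.

The last statement is our main result. In the hard instances all entries lie in a known interval $[\rho^{-1},\rho]$, and the data determine almost all of them to within a factor $(\log\rho)^{O(1)}$. Nevertheless, no efficient algorithm can guarantee a factor smaller than $\sqrt\rho$.

### 1.1 Motivating Example: A Case for Relative Error

Rank-one models describe multiplicative effects. In crowd-sourcing, the correlation between two workers is the product of their skills [2, 3]. In an incomplete contingency table, an expected count is the product of a row effect and a column effect [4]. When the effects span several orders of magnitude, the Frobenius error mainly reflects the largest entries, and relative error is more informative.

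It is not obvious that any efficient method has relative error bounded by a function of $\kappa$ alone. Reveal all four entries of

$$A^0=\begin{pmatrix}M&1\\1&1/M\end{pmatrix},$$

where $M>10$, and replace $1/M$ by $0.1$. The perturbation has norm at most $0.1$, so the upper-right entry is known to within ten percent. The weighted logarithmic fit of [1] misses its logarithm by $\log(M/10)/(102+M^{-2})$, which is unbounded in $M$. Our algorithm has no such failure.

## 2 Related Work

The closest work is [1]. Its entrywise bound involves an effective resistance and the largest ratio of a revealed entry to its true value. It also shows that consistent algorithms can make exponentially large Frobenius errors. That effect comes from uncertainty in the data, and corresponds to a large $\kappa$. The exponential in our results comes on top of it and is purely computational.

Cosse and Demanet [5] prove stability of a semidefinite relaxation for rank-one completion. Király and Theran [6] and Chen, Xi and Yu [7] give entrywise bounds on general masks under random noise. Ma and Olshevsky [8] treat sparse gross corruptions.

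Gillis and Glineur [9] proved that rank-one least squares with missing data is NP-hard to solve to inverse-polynomial additive accuracy. Hardt et al. [10] give conditional hardness results at higher rank. These results concern fitting the observations. Hardness of fitting does not by itself prevent an algorithm from estimating an entry that the observations determine. To our knowledge, no statistical–computational gap was known for positive rank-one completion.

Our estimator is the classical quasi-independence fit [4], applied to the squares of the data. The contribution is its guarantee. The benchmark is the usual modulus of continuity from optimal recovery [11].

The lower bound starts from Khot's Unique Games Conjecture [12], proved in the 2026 preprint [13]. Its layered cyclic structure is inspired by the reductions of Svensson [14] and especially Lee [15] for vertex deletion and shortest-path interdiction. We also use the analysis of products of triangles by Dinur, Mossel and Regev [16], influence decoding as in [17], and a self-reduction for promise problems from [18]. The new ingredients are a system of counterweights that limits jumps to logarithmic size, and a dyadic test that limits gradual growth to the same size.

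## 3 Problem Statement

Let $\mathcal P$ be the set of entrywise positive $m\times n$ matrices of rank one, with row set $I_x$ and column set $I_y$. For an unknown $A^0\in\mathcal P$ we observe

$$A^R_{ij}=A^0_{ij}+\Delta_{ij},\qquad (i,j)\in\Omega,$$

where $\|\Delta\|_F\le\delta$. Let $G$ be the bipartite graph on $I_x\cup I_y$ with edge set $\Omega$.

**Assumption 1.** *Any two nodes of $G$ are joined by a path.*

The error of a positive estimate $\hat A_{kl}$ of an entry, revealed or not, is

$$\operatorname{err}_{kl}=|\log \hat A_{kl}-\log A^0_{kl}|.$$

Logarithms are natural unless a base is shown. We compare this error with

$$r_{kl}(A^0,\delta)=\sup\left\{|\log B_{kl}-\log A^0_{kl}|:\ B\in\mathcal P,\ \|(B-A^0)_\Omega\|_F\le2\delta\right\}. \tag{1}$$

**Meaning of the benchmark.** Up to a factor of two, (1) is the local minimax error. Any matrix in $\mathcal P$ that fits the data to within $\delta$ has error at most $r_{kl}(A^0,\delta)$, by the triangle inequality. Conversely, if $B$ is admissible in (1), the data $(A^0+B)_\Omega/2$ are within $\delta$ of both matrices. Every estimate then misses one of them by at least $\frac12|\log B_{kl}-\log A^0_{kl}|$.

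We state our results in terms of $r_{kl}(A^0,\sigma\delta)$ for a parameter $\sigma\ge1$. The main case is $\sigma=1$. Larger values compare the efficient algorithm with an unrestricted one that faces $\sigma$ times more noise.

## 4 A matrix scaling algorithm

### 4.1 Algorithm Description

The algorithm matches the Euclidean norm of the revealed part of each row and each column.

**Algorithm 1 (Scaling to squared margins).** Given a numerical tolerance $\tau$, return any $\hat A\in\mathcal P$ such that

$$\sum_{v\in I_x\cup I_y}\Big|\sum_{e\in\Omega:\,e\ni v}\big(\hat A_e^2-(A^R_e)^2\big)\Big|\le\tau. \tag{2}$$

Since $\hat A_{ij}^2=\hat x_i^2\hat y_j^2$, this amounts to scaling the rows and columns of the $0/1$ matrix of $\Omega$ to prescribed sums.

If no revealed entry is zero, an exact solution exists. It is $\hat A_{ij}=e^{p_i-p_j}$, where $p$ minimizes

$$\sum_{(i,j)\in\Omega}\big(e^{2(p_i-p_j)}-2(A^R_{ij})^2(p_i-p_j)\big).$$

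This function is convex and is coercive modulo constants. Zeros are handled by adding $\tau/(4|\Omega|)$ to every squared datum and solving to tolerance $\tau/2$. The running time is polynomial in the input length and $\log(1/\tau)$ [19], so $\tau$ can be taken exponentially small. Neither $\delta$ nor bounds on the entries are used.

### 4.2 Accuracy Results

**Theorem 1.** *Suppose that $\|\Delta\|_F\le\delta$ and $\tau\le\delta^2/2$. For every entry $(k,l)$ and every $\sigma\ge1$, the output of Algorithm 1 satisfies*

$$\operatorname{err}_{kl}\le\begin{cases}r&\text{if }r<3\sigma^2,\\[2pt] \sigma^2\exp(12\,r/\sigma^2)&\text{otherwise,}\end{cases}\qquad\text{where } r=r_{kl}(A^0,\sigma\delta).$$

The same analysis gives an explicit bound for small perturbations. Let $R_{kl}$ be the effective resistance between $k$ and $l$ in $G$, with conductances $(A^0_e)^2$.

**Corollary 1.** *With $\zeta=\sqrt{(\delta^2+\tau/2)R_{kl}}$, we have $\tanh(\operatorname{err}_{kl})\le\zeta+\zeta^2$.*

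To first order this is the resistance bound of [1, Proposition A.1]. It does not involve the ratio $\max_e A^R_e/A^0_e$, which caused the failure in Section 1.1.

## 5 Computational lower bounds

A *unique game* with $d$ labels is a loopless multigraph in which each oriented edge $(v,u)$ carries a permutation $\pi$ of $\{1,\dots,d\}$. The reverse edge carries $\pi^{-1}$. A labeling $\lambda$ satisfies the edge if $\lambda(u)=\pi(\lambda(v))$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

**Unique Games Theorem** [12, 13]. *For every $\eta>0$ there are an integer $d$ and a polynomial-time reduction from 3SAT to unique games with $d$ labels. Satisfiable formulas are mapped to games of value at least $1-\eta$, and unsatisfiable ones to games of value at most $\eta$.*

This statement is our only use of [13]. Without that preprint, the next two results hold conditionally on Khot's conjecture.

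**Theorem 2.** *Fix $\sigma\ge1$, and let $r$ be sufficiently large in terms of $\sigma$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm that is given $\Omega$, $A^R$, $\delta^2$ and $(k,l)$ achieves*

$$\operatorname{err}_{kl}\le\sigma^2\exp(10^{-5}\,r/\sigma^2)$$

*on all instances with $\|\Delta\|_F\le\delta$ and $r_{kl}(A^0,\sigma\delta)\le r$.*

*This holds even if every revealed value is $1$ or $\rho$ and all entries of $A^0$ lie in $[\rho^{-1},\rho]$, for a known constant $\rho$ with $\log\log\rho=\Theta(r/\sigma^2)$. It also holds for randomized algorithms with success probability $2/3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Theorems 1 and 2 have the same dependence on both $r$ and $\sigma$, apart from the constant in the exponent. The algorithm in Theorem 2 returns a single number, so there is no restriction on the rank or form of its estimate.

The gap also holds for the matrix as a whole.

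**Corollary 2.** *For every large $r$ there are a constant $\rho$ and a family of instances with entries in $[\rho^{-1},\rho]$ that have the following property. Least squares over rank-one matrices with entries in this range satisfies*

$$\Big(\frac1{mn}\sum_{k,l}\operatorname{err}_{kl}^2\Big)^{1/2}\le r+1$$

*on the whole family. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm keeps this quantity below $\exp(10^{-5}r)$ on the whole family.*

To prove these results we turn a unique game into a network with two terminals. The potentials of its nodes represent logarithms of factors.

If the game is nearly satisfiable, the network can carry a potential difference $2^L$ at cost $O(L)$. If the game has small value, the same cost allows a difference of only $O(L)$. We put two networks in series and impose a total difference $2^L$. When exactly one game is nearly satisfiable, the data force almost all of the difference onto its network. Estimating the potential at the junction then reveals which game that is.

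## 6 Discussion and Conclusions

The efficient optimality found in [1] for vanishing perturbations extends, entry by entry and up to a factor of two, for as long as the data determine the entry to within a factor of about $20$. For large uncertainty, the best error that can be guaranteed in polynomial time is $e^{\Theta(r)}$, and matrix scaling attains it.

The gap comes from an asymmetry of the loss. Overestimating a revealed entry by a large factor is very expensive, while underestimating it has bounded cost. A few entries can therefore absorb a large discrepancy, and it is hard to find out which ones do.

Our lower bound concerns relative error and makes no claim about the additive Frobenius error. We have not optimized the constants $12$ and $10^{-5}$. It remains open whether the gap persists when every entry of the matrix has bounded $r_{kl}$, rather than almost every entry.

## A Accuracy proofs for the scaling algorithm

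### A.1 Theorem 1

We show that if the algorithm makes a large error, its output can be used to build a matrix $B$ for which (1) is large.

**Notation.** Write $\hat A_{ij}=A^0_{ij}e^{h_i-h_j}$, with $h\in\mathbb R^{I_x\cup I_y}$. For $e=(i,j)\in\Omega$ put

$$h_e=h_i-h_j,\qquad q_e=|\hat A_e^2-(A^0_e)^2|.$$

Let $0<\Gamma\le\operatorname{err}_{kl}=|h_k-h_l|$, and fix an interval $I$ of length $\Gamma$ between $h_k$ and $h_l$. Let $\ell_e$ be the length of the part of $I$ lying between $h_i$ and $h_j$, so that $\ell_e\le\min(|h_e|,\Gamma)$. Edges with $\ell_e=0$ contribute nothing below and are omitted. We use the facts that $y\coth y$ is increasing for $y>0$ and is at most $1+y$.

**Lemma A.1.** $\ \sum_e\ell_eq_e\le(2\delta^2+\tau)\,\Gamma\coth\Gamma$.

*Proof.* Let $s_e$ be the sign of $h_e$. We have $2A^0_e|\Delta_e|\le q_e/2+2(A^0_e)^2\Delta_e^2/q_e$, and

$$\frac{2(A^0_e)^2}{q_e}+s_e=\frac2{|e^{2h_e}-1|}+s_e=\coth|h_e|.$$

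Therefore

$$s_e\big(\hat A_e^2-(A^R_e)^2\big)=q_e-s_e(2A^0_e\Delta_e+\Delta_e^2)\ge\frac{q_e}2-\Delta_e^2\coth|h_e|. \tag{3}$$

Let $\phi(y)$ be the projection of $y$ onto $I$, minus the midpoint of $I$. Then $|\phi|\le\Gamma/2$ and $\phi(h_i)-\phi(h_j)=s_e\ell_e$. Grouping terms by node and using (2) gives

$$\sum_e s_e\ell_e\big(\hat A_e^2-(A^R_e)^2\big)\le\tau\Gamma/2.$$

Now multiply (3) by $\ell_e$ and sum over $e$. The claim follows because $\ell_e\coth|h_e|\le\ell_e\coth\ell_e\le\Gamma\coth\Gamma$. □

**Lemma A.2.** *Let $\phi$ be nondecreasing, 1-Lipschitz and constant on each side of $I$. Define $B\in\mathcal P$ by $B_{ij}=A^0_{ij}e^{\phi(h_i)-\phi(h_j)}$, and put $t_e=|\phi(h_i)-\phi(h_j)|$. Then*

$$(B_e-A^0_e)^2\le q_e\min\{1,\ t_e/2,\ t_e^2\coth|h_e|\}.$$

*Proof.* We have the identity

$$(B_e-A^0_e)^2=\tanh(t_e/2)\,|B_e^2-(A^0_e)^2|.$$

Since $B_e$ lies between $A^0_e$ and $\hat A_e$, the last factor is at most $q_e$. This gives the first two bounds.

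For the third, it suffices to show that the same factor is at most $2t_eq_e\coth|h_e|$. If $h_e>0$, convexity bounds it by $t_eq_e/h_e$, and $1/h_e\le\coth h_e$. If $h_e<0$, use $1-e^{-2t_e}\le2t_e$ and $1-e^{-2|h_e|}\ge\tanh|h_e|$. □

*Proof of Theorem 1.* Suppose first that $r<3\sigma^2$ and $\operatorname{err}_{kl}>r$. Take $\Gamma=\min(\operatorname{err}_{kl},3\sigma^2)>r$, and let $\phi$ be the projection onto $I$. Then $t_e=\ell_e$, and the two lemmas give

$$\|(B-A^0)_\Omega\|_F^2\le\tfrac54\delta^2\,\Gamma\coth\Gamma\le\tfrac{15}4\sigma^2\delta^2\coth3\le4\sigma^2\delta^2.$$

But $|\log(B_{kl}/A^0_{kl})|=\Gamma>r$, which contradicts (1).

Now let $3\sigma^2\le r<\infty$, and set

$$K=\lfloor16r/\sigma^2\rfloor+1,\qquad g=\sigma^2K/16>r,\qquad \Gamma=g2^K.$$

Then $3\le\Gamma\le\sigma^2e^{12r/\sigma^2}$. Suppose that $\operatorname{err}_{kl}\ge\Gamma$.

We choose $\phi$ at random. Pick $a$ uniformly from $\{0,\dots,K-1\}$, divide $I$ into consecutive windows of length $g2^a$, and pick one window uniformly. Give $\phi$ slope $2^{-a}$ on that window and slope zero elsewhere. Every choice yields $|\log(B_{kl}/A^0_{kl})|=g$.

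Fix $e$ and $a$. Each window has probability $g2^a/\Gamma$. At most $\ell_e/(g2^a)+2$ windows give $t_e>0$, and the values of $t_e$ over all windows sum to $2^{-a}\ell_e$. The first and third bounds of Lemma A.2 therefore imply

$$\mathbb E\big[(B_e-A^0_e)^2\mid a\big]\le\frac{q_e\ell_e}\Gamma\min\Big\{1+\frac{2g\,2^a}{\ell_e},\ g\,2^{-a}(1+\ell_e)\Big\}.$$

The first expression in the minimum, summed over those $a$ with $2^a\le\ell_e$, is at most $K+4g$. The second, summed over the remaining $a$, is at most $4g$. Averaging over $a$ and applying Lemma A.1, we obtain

$$\mathbb E\|(B-A^0)_\Omega\|_F^2\le\Big(1+\frac{8g}K\Big)\tfrac52\delta^2\coth\Gamma\le\tfrac{15}4\sigma^2\delta^2\coth3\le4\sigma^2\delta^2.$$

Some choice of $\phi$ is thus admissible in (1), which contradicts $g>r$. □

### A.2 Corollary 1

Take $\Gamma=\operatorname{err}_{kl}$, which we may assume positive. By concavity,

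$$q_e\ge(A^0_e)^2(1-e^{-2\ell_e})\ge(A^0_e)^2\,\ell_e\,(1-e^{-2\Gamma})/\Gamma.$$

Dirichlet's principle, applied to the projection of $h$ onto $I$, gives $\sum_e(A^0_e)^2\ell_e^2\ge\Gamma^2/R_{kl}$. Lemma A.1 now yields $(1-e^{-2\Gamma})\tanh\Gamma\le2\zeta^2$. With $y=\tanh\Gamma$ this reads $y^2\le\zeta^2(1+y)$, so $y\le\zeta+\zeta^2$. □

## B Lower Bounds

Throughout this appendix $L\ge2$ is a fixed integer, and

$$\Gamma=2^L,\qquad N=\Gamma^3,\qquad H=2N,\qquad S=\mathbb Z_N,\qquad \varepsilon=4^{-\Gamma}\Gamma^{-42}.$$

### B.1 A system of counterweights

We call the elements of $S$ *particles*, and view a function $Y:S\to\mathbb Z$ as an assignment of heights.

A *grouping* is a partition of $S$ into singletons and triples. A particle in a singleton is its own *partner*. The partners of a particle in a triple are the other two members. A pair $(Y,Y')$ is a *move* if, for some grouping,

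$$Y'(a')\le Y(a)+1\quad\text{whenever $a'$ is a partner of $a$.} \tag{4}$$

A singleton can rise by at most one in a move. A triple can perform an *exchange*: one particle rises from height $y$ to any height $y'>y$, while the other two fall from $y'$ to $y$. This satisfies (4), because the rising particle is not its own partner.

**Lemma B.1.** *There are functions $Y_0,\dots,Y_{5H}:S\to\mathbb Z$ such that:*

1. *every pair $(Y_j,Y_{j+1})$ is a move;*
2. *$Y_0\le0$ and $Y_{5H}\ge\Gamma$;*
3. *for every particle $a$, the sequence $Y_0(a),Y_5(a),\dots,Y_{5H}(a)$ is nondecreasing and changes value exactly twice.*

*Proof.* Put $Y_{5h}(a)=\lfloor i/\Gamma^2\rfloor$, where $i$ is the integer with $i\equiv a\pmod N$ and $h-N<i\le h$. This gives properties 2 and 3.

Between $Y_{5h}$ and $Y_{5h+5}$, one particle, called the *load*, rises from some height $c$ to $c+\Gamma$. All other particles keep their heights. Each of the heights $c+1,\dots,c+\Gamma-1$ holds $\Gamma^2$ particles. We must realize this change in five moves.

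Build a tree whose nodes carry intervals. The root carries $[c,c+\Gamma]$. A node whose interval has length greater than $2$ has four children: two *lower* children carrying the lower half, and two *upper* children carrying the upper half. The tree has $(4^L-1)/3<\Gamma^2$ nodes.

Give the root phase $0$. If a node has phase $\varphi\in\mathbb Z_3$, give its lower children phase $\varphi+2$ and its upper children phase $\varphi+1$. At time $T\in\{0,1,2,3\}$, place a node at the bottom, midpoint or top of its interval according as $T+\varphi\equiv0$, $1$ or $2\pmod 3$. The only exception is the root, which stays at the top at time $3$. Thus the root rises from $c$ to $c+\Gamma$, and every other node ends where it started.

When an internal node rises from its bottom to its midpoint, its two lower children make the opposite journey. When it rises from its midpoint to its top, its two upper children do so. Conversely, a node falls only in one of these two situations. No node both rises and falls in one step, so these triples are disjoint, and each performs an exchange. Every remaining node is either a leaf rising by one or the stationary root. Each of the three steps therefore satisfies (4).

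Assign the load to the root. To every other node assign a distinct particle whose height is within one of that node's starting height. This is possible because the tree has fewer than $\Gamma^2$ nodes.

The first move brings these particles to their starting heights, using singletons only. The next three moves follow the schedule above. The fifth restores the original heights of all particles except the load. Unassigned particles remain stationary singletons throughout. □

### B.2 A network with two terminals

A *network* is a finite directed graph with weights $w_{\alpha\beta}\ge0$. The *cost* of a real potential $p$ on its nodes is

$$\mathcal E(p)=\sum_{\alpha,\beta}w_{\alpha\beta}\,\psi(p_\alpha-p_\beta),\qquad\psi(y)=(2^y-1)^2.$$

Constant potentials have cost zero. Projecting all potentials onto an interval does not increase the cost, since each difference moves toward zero. Also, $\psi(y)\le1$ for $y\le1$, and $\psi(y)\ge1/4$ for $y\le-1$.

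Fix a unique game with $d$ labels and no isolated vertices. Fix also a grouping for each move in Lemma B.1. We use the following random objects.

- $(v,u)$ is a uniformly random oriented edge, with permutation $\pi$.
- $z$ is uniform in $S^d$, independently of the edge.
- For the grouping under consideration, $z'$ replaces each coordinate of $z$ by a uniformly random partner, independently.
- Independently for each $q$, the coordinate $\tilde z_{\pi(q)}$ equals $z_q$ with probability $1-\varepsilon$ and is otherwise drawn uniformly from $S$.

The network has a node $(j,v,z)$ for every $0\le j\le5H$, every vertex $v$ and every $z\in S^d$. All nodes with $j=0$ are merged into a terminal $s$, and all nodes with $j=5H$ into a terminal $t$.

Write $F_j(v,z)$ for the potential of $(j,v,z)$. The weights are defined by $\mathcal E=\mathcal E_1+\mathcal E_2+\mathcal E_3+\mathcal E_4$, where

$$\begin{aligned}
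\mathcal E_1&=\sum_{[h,h']\text{ dyadic}}\mathbb E\,\psi\big(F_{5h}(v,z)-F_{5h'}(v,z)\big),\\
\mathcal E_2&=L\sum_{h=0}^{H-1}\mathbb E\,\psi\big(F_{5h}(v,z)-F_{5h+5}(v,z)\big),\\
\mathcal E_3&=\frac1{5H}\sum_{j=0}^{5H-1}\mathbb E\,\psi\big(F_{j+1}(v,z')-F_j(v,z)\big),\\
\mathcal E_4&=\frac{\Gamma^{42}}{10H}\sum_{j=0}^{5H-1}\mathbb E\,\psi\big(F_j(v,z)-F_j(u,\tilde z)\big).
\end{aligned}$$

The dyadic intervals are obtained by repeatedly halving $[0,H]$ down to length one, so they come in $3L+2$ lengths. The $j$th term of $\mathcal E_3$ uses the grouping of the move $(Y_j,Y_{j+1})$.

The arcs of $\mathcal E_3$ make the underlying graph connected. For fixed $L$ and $d$, the size of the network, its total weight and a common denominator of its weights are polynomial in the size of the game.

**Proposition B.1.** *There is $\eta>0$, depending only on $L$, such that the following hold.*

*(a) If the game has value at least $1-\eta$, some potential with values in $[0,\Gamma]$ has $p_s=0$, $p_t=\Gamma$ and $\mathcal E(p)\le11L$.*

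*(b) Suppose that the game has value at most $\eta$, that $b\ge1$, and that $255bL<\Gamma$. Then every potential with $\mathcal E(p)\le bL$ satisfies $|p_t-p_s|\le255bL$.*

*Proof.* Take $\eta\le\varepsilon$ small enough for Lemma C.1 to hold with $\xi=\Gamma^{-16}$.

(a) Let $\lambda$ be an optimal labeling, and let $F_j(v,z)$ be the projection of $Y_j(z_{\lambda(v)})$ onto $[0,\Gamma]$. Property 2 of Lemma B.1 gives the required terminal values.

By property 3, for each $(v,z)$ at most two dyadic intervals of each length contribute, and each contributes at most one. Hence $\mathcal E_1\le6L+4$ and $\mathcal E_2\le2L$. Inequality (4) gives $\mathcal E_3\le1$.

The argument of $\psi$ in $\mathcal E_4$ is nonzero with probability at most $\eta+\varepsilon\le2\varepsilon$, and then $\psi\le4^\Gamma$. Thus $\mathcal E_4\le1$. The total is at most $8L+6\le11L$.

(b) The interval $[0,H]$ gives $\psi(p_s-p_t)\le bL$, so $p_s-p_t\le bL$.

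For the other direction, normalize $p_s=0$ and project all potentials onto $[0,\Gamma]$. Since $255bL<\Gamma$, it suffices to bound the projected value of $p_t$. Note that $\mathcal E(p)\le\Gamma$. Put $M=12L$.

*Step 1: jumps rarely exceed $M$.* We claim that for every $j$,

$$\mathbb E\big(F_{j+1}(v,z)-F_j(v,z)-M\big)_+\le2\Gamma^{-3}. \tag{5}$$

The bound on $\mathcal E_3$ and Markov's inequality give

$$\Pr\big[F_{j+1}(v,z')-F_j(v,z)>M\big]\le\frac{10\Gamma^4}{(\Gamma^{12}-1)^2}\le\Gamma^{-16}. \tag{6}$$

The small value of the game allows us to replace $z'$ by $z$. For $\theta\in[0,\Gamma]$ define

$$U_v=\{z:F_j(v,z)\le\theta\},\qquad V_v=\{z:F_{j+1}(v,z)>\theta+M\},$$

and let $\chi_\theta=\Pr[\mathbf 1_{U_v}(z)\ne\mathbf 1_{U_u}(\tilde z)]$. Lemma C.1 and (6) give

$$\Pr[z\in U_v\cap V_v]\le(2\Gamma^{-16}+5\chi_\theta)^{1/4}. \tag{7}$$

For $|y|\le\Gamma$ we have $|y|\le2\Gamma\sqrt{\psi(y)}$. The bound on $\mathcal E_4$ therefore yields

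$$\frac1\Gamma\int_0^\Gamma\chi_\theta\,d\theta=\frac1\Gamma\,\mathbb E|F_j(v,z)-F_j(u,\tilde z)|\le2\sqrt{20\,\Gamma^{-38}}\le\frac{\Gamma^{-16}}5.$$

The integral over $\theta$ of the left side of (7) is the left side of (5). By concavity of the fourth root, it is at most $\Gamma(3\Gamma^{-16})^{1/4}\le2\Gamma^{-3}$.

*Step 2: the total rise is small.* Fix $(v,z)$. Call a dyadic interval $[h,h']$ *steep* if $F_{5h'}(v,z)-F_{5h}(v,z)\ge1$. Let $n_1$ be the number of steep intervals, and $n_2$ the number of steep intervals of length one.

Starting from $[0,H]$, keep halving any steep interval of length greater than one. The process ends with a partition into at most $1+n_1$ intervals. Each part either has a rise below one or is a steep interval of length one. Hence

$$p_t\le1+n_1+5Mn_2+\sum_{j=0}^{5H-1}\big(F_{j+1}(v,z)-F_j(v,z)-M\big)_+.$$

The bounds on $\mathcal E_1$ and $\mathcal E_2$ give $\mathbb En_1\le4bL$ and $\mathbb En_2\le4b$. Taking expectations and using (5), we conclude that

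$$p_t\le1+4bL+240bL+20\le255bL.\qquad\square$$

### B.3 Proof of Theorem 2 and Corollary 2

Set $L=\lfloor r/(4\cdot10^4\sigma^2)\rfloor$ and $\rho=2^\Gamma$. For $r$ large enough in terms of $\sigma$,

$$51000\,\sigma^2L<\Gamma,\qquad\sigma^2\exp(10^{-5}r/\sigma^2)\le\Gamma/5. \tag{8}$$

**The instance.** Take two unique games and build their networks. Join them in series, so that the first has terminals $s,o$ and the second has terminals $o,t$. Discard loops, which have zero cost. There is no arc between $s$ and $t$.

Let $Z$ be a polynomially bounded common denominator of the weights. Put

$$W=Z\sum w_{\alpha\beta},\qquad\delta^2=11LZ,\qquad D=9\sigma^2\delta^2,\qquad Q=\lceil400\max(D,W)\rceil.$$

Assign to each node its own set of at least $Q$ rows and its own set of at least $Q$ columns. Give $o$ enough rows, and $s$ enough columns, for the block $(o,s)$ to contain a fraction at least $1-\Gamma^{-2}$ of all entries. Reveal the following entries:

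- all entries of each diagonal block $(\alpha,\alpha)$, with value $1$;
- exactly $Zw_{\alpha\beta}$ entries of the block $(\alpha,\beta)$ for each arc, with value $1$;
- all entries of the block $(t,s)$, with value $\rho$.

The instance has polynomial size and its mask is connected. The target $(k,l)$ is any entry of the block $(o,s)$.

Suppose that one game has value at least $1-\eta$ and the other has value at most $\eta$, with $\eta$ from Proposition B.1. Use the potential from part (a) on the network of the high-value game, and extend it by a constant to the other network. Call the result $p^0$, and let $A^0$ equal $2^{p^0_\alpha-p^0_\beta}$ on the block $(\alpha,\beta)$.

Then $A^0\in\mathcal P$, its entries lie in $[\rho^{-1},\rho]$, and $\|\Delta\|_F^2=Z\mathcal E(p^0)\le\delta^2$. Moreover,

$$A^0_{kl}=\begin{cases}\rho&\text{if the first game has high value,}\\1&\text{if the second game has high value.}\end{cases} \tag{9}$$

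**The data determine the target.** Let $B=xy^T\in\mathcal P$, with $x,y>0$, satisfy $\|(B-A^0)_\Omega\|_F\le2\sigma\delta$. Its squared distance to the data is at most $D$. Put $\vartheta=\sqrt{D/Q}\le1/20$.

Each diagonal block $(\alpha,\alpha)$ has a row $i_\alpha$ and a column $j_\alpha$ whose squared residuals within the block are at most $D/Q$. Their entries in the block are therefore within $\vartheta$ of $1$. Define $p_\alpha=-\log_2y_{j_\alpha}$. For any entry $(i,j)$ of any block $(\alpha,\beta)$,

$$\frac{2^{p_\alpha-p_\beta}}{B_{ij}}=\frac{B_{i_\beta j_\beta}}{B_{ij_\alpha}B_{i_\beta j}}\in[1-4\vartheta,\ 1+4\vartheta]. \tag{10}$$

In particular, $|2^{p_\alpha-p_\beta}-1|\le1.2\,|B_{ij}-1|+4\vartheta$. Taking Euclidean norms over the $W$ entries that represent arcs gives

$$\sqrt{Z\mathcal E(p)}\le1.2\sqrt D+4\vartheta\sqrt W\le1.4\sqrt D.$$

Thus $\mathcal E(p)\le200\sigma^2L$. By (8) and Proposition B.1(b), the potential difference across the network of the low-value game is at most $51000\sigma^2L$ in absolute value.

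Some entry of $B$ in the block $(t,s)$ is within $1/20$ of $\rho$. Hence (10) gives

$$|p_t-p_s-\Gamma|\le\tfrac12,\qquad|\log_2B_{kl}-(p_o-p_s)|\le\tfrac12.$$

In either case of (9), it follows that $|\log_2(B_{kl}/A^0_{kl})|\le51000\sigma^2L+1$. Converting to natural logarithms,

$$r_{kl}(A^0,\sigma\delta)\le4\cdot10^4\sigma^2L\le r. \tag{11}$$

**An accurate algorithm solves 3SAT.** The logarithms of the two values in (9) differ by $\Gamma\log2$. By (8) and (11), an algorithm with the guarantee in Theorem 2 has error at most $\Gamma/5<\frac12\Gamma\log2$. Comparing its output with $\sqrt\rho$ therefore identifies the high-value game.

Given a 3SAT formula, set its first variable to each of the two truth values. Apply the Unique Games Theorem to the two resulting formulas, and run the procedure above on the two games. Keep the truth value that it selects.

If exactly one of the two formulas is satisfiable, the procedure selects that one. If both are satisfiable, either answer is acceptable. We stop the algorithm at its polynomial time bound and choose arbitrarily if it has not answered.

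Repeating this for every variable produces a satisfying assignment whenever one exists, and the final assignment can be checked. Hence P = NP. For a randomized algorithm, taking a majority over repeated runs at each step gives $\mathrm{NP}\subseteq\mathrm{BPP}$. This proves Theorem 2. □

For Corollary 2, use the same instances with $\sigma=1$. The constrained least-squares solution fits the data to within $\delta$. By (11), its error is at most $r$ on the block $(o,s)$. The other entries form a fraction at most $\Gamma^{-2}$ of the matrix, and their errors are at most $2\Gamma\log2$. The mean squared error is thus at most $r^2+2\le(r+1)^2$.

Conversely, suppose that an estimate has root mean square error at most $\Gamma/5$. The average of its logarithms over the block $(o,s)$ is then within $\Gamma/4$ of $\log A^0_{kl}$. This again distinguishes the two cases of (9). □

## C Technical Lemmas

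Consider functions on a finite product space with the uniform measure. Let $D_qf$ be $f$ minus its average over coordinate $q$, and put $\operatorname{Inf}_q(f)=\mathbb E(D_qf)^2$. Let $T_\gamma$ be the noise operator that keeps each coordinate with probability $\gamma$ and resamples it otherwise. We use three known facts.

**(F1)** If $f$ takes values in $[0,1]$, then $\sum_q\operatorname{Inf}_q(T_\gamma f)\le1/(1-\gamma^2)$. This follows from the orthogonal decomposition [22, Chapter 8] and the bound $k\gamma^{2k}\le1/(1-\gamma^2)$ for integers $k\ge0$.

**(F2)** For every finite set $S$ and every $\gamma\in(0,1)$, there is $\nu\in(0,1]$ such that $\|T_\gamma f\|_{2+2\nu}\le\|f\|_2$ for all $d$ and all $f:S^d\to\mathbb R$ [22, Chapter 10].

**(F3)** For every $\xi>0$ there is $\iota>0$ with the following property. Let $z$ be uniform in $\{1,2,3\}^k$, and let each $z'_q$ be independently uniform among the two values different from $z_q$. If $f,g:\{1,2,3\}^k\to[0,1]$ and every influence of $f$ is at most $\iota$, then

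$$\mathbb E[f(z)g(z')]\ge(\mathbb Ef\cdot\mathbb Eg)^2-\xi.$$

For (F3), the pair $(z_q,z'_q)$ has maximal correlation $1/2$. By [16], or [20, Theorem 1.14 and Proposition 1.15], the left side is at least $\Pr[X\le a,\ X'\ge a']-\xi$. Here $X,X'$ are standard Gaussians with correlation $1/2$, and the thresholds are chosen so that the two events have probabilities $\mathbb Ef$ and $\mathbb Eg$. Borell's reverse hypercontractive inequality [21], with both exponents equal to $1/2$, bounds this probability below by $(\mathbb Ef\cdot\mathbb Eg)^2$.

**Lemma C.1.** *For every finite set $S$, every $\varepsilon\in(0,1)$ and every $\xi>0$, there is $\eta>0$ with the following property. Take a unique game of value at most $\eta$, with any number $d$ of labels. Take any grouping of $S$ and any sets $U_v,V_v\subseteq S^d$. Then, with the random objects of Section B.2,*

$$\Pr[z\in U_v\cap V_v]^4\le\Pr[z\in U_v,\ z'\in V_v]+5\chi+\xi,$$

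*where $\chi=\Pr[\mathbf 1_{U_v}(z)\ne\mathbf 1_{U_u}(\tilde z)]$.*

*Proof.* Put $f_v=\mathbf 1_{U_v}$ and $\gamma=\sqrt{1-\varepsilon}$. Define $z^\pi$ by $z^\pi_{\pi(q)}=z_q$, and set

$$\bar f_v(z)=\mathbb E[f_u(z^\pi)\mid v,z],\qquad g_v=T_{1-\varepsilon}\bar f_v.$$

Then $g_v(z)=\mathbb E[f_u(\tilde z)\mid v,z]$, so $\mathbb E|f_v-g_v|\le\chi$.

We first bound the influences. Let

$$a_q(v)=\operatorname{Inf}_q(T_\gamma\bar f_v),\qquad b_q(v)=\operatorname{Inf}_q(T_\gamma f_v).$$

By convexity, $a_q(v)\le\mathbb E[b_{\pi(q)}(u)\mid v]$. By (F1), we can label the vertices independently so that $v$ receives label $q$ with probability at least $\frac\varepsilon2(a_q(v)+b_q(v))$. The expected fraction of satisfied edges is at most $\eta$, so

$$\eta\ge\frac{\varepsilon^2}4\,\mathbb E\sum_qa_q(v)\,b_{\pi(q)}(u)\ge\frac{\varepsilon^2}4\,\mathbb E\sum_qa_q(v)^2. \tag{12}$$

Next let $\mathcal G$ record $v$ and, for each $q$, the cell of the grouping that contains $z_q$. Given $\mathcal G$, the coordinates lying in singletons are fixed, and the remaining coordinates of $(z,z')$ have the law in (F3). Let $g_{\mathcal G}$ be the corresponding restriction of $g_v$.

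Since $g_v-D_qg_v$ does not depend on $z_q$, we have $\operatorname{Inf}_q(g_{\mathcal G})\le\mathbb E[(D_qg_v)^2\mid\mathcal G]$. Also $D_qg_v=T_\gamma D_qT_\gamma\bar f_v$. Jensen's inequality, (F2), (F1) and (12) now give

$$\mathbb E\sum_q\operatorname{Inf}_q(g_{\mathcal G})^{1+\nu}\le\mathbb E\sum_q|D_qg_v|^{2+2\nu}\le\mathbb E\sum_qa_q(v)^{1+\nu}\le\frac1\varepsilon\Big(\frac{4\eta}{\varepsilon^2}\Big)^{\nu/2}.$$

Take $\iota$ from (F3) with error $\xi/2$. For $\eta$ small enough, independently of $d$, Markov's inequality shows that all influences of $g_{\mathcal G}$ are at most $\iota$ with probability at least $1-\xi/2$. On that event,

$$\begin{aligned}
\mathbb E[g_v(z)\mathbf 1_{V_v}(z')\mid\mathcal G]&\ge\big(\mathbb E[g_v(z)\mid\mathcal G]\,\Pr[z\in V_v\mid\mathcal G]\big)^2-\xi/2\\
&\ge\mathbb E[g_v(z)\mathbf 1_{V_v}(z)\mid\mathcal G]^4-\xi/2.
\end{aligned}$$

Averaging over $\mathcal G$ and applying Jensen's inequality yields

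$$\mathbb E[g_v(z)\mathbf 1_{V_v}(z')]\ge\big(\mathbb E[g_v(z)\mathbf 1_{V_v}(z)]\big)^4-\xi.$$

Replacing $g_v$ by $f_v$ changes the left side by at most $\chi$ and the right side by at most $4\chi$. □
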